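# THE SECOND TERM IN THE EXPONENT OF THE BOUNDED DIFFERENCES INEQUALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a function of independent random variables with differences bounded by $c_1,\dots,c_n$, and let $\sigma^2=\frac14\sum c_i^2$. McDiarmid's inequality bounds $\mathbb P\{f-\mathbb Ef\ge t\sigma\}$ by $e^{-t^2/2}$. Given bounds, relative to $\sigma^2$, on the variances of finitely many Hoeffding components of $f$, we show that the best possible bound is $\exp(-t^2/2-at+o(t))$ as $t\to\infty$, and we determine $a$. It is positive as soon as the variance of the linear component is at most a fixed fraction, less than one, of $\sigma^2$. When the components of orders $1,\dots,d-1$ vanish, we prove the explicit bound $(1+t\sqrt d)^4\exp(-t^2/2-(\sqrt{2d}-4)t)$ for all $t\ge0$. The coefficient of $t$ is optimal up to an additive constant. No condition on differences of higher order is needed.

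## 1. Introduction.

Let $X_1,\dots,X_n$ be independent. Let $f=f(X_1,\dots,X_n)$, where $f$ is measurable and

$$|f(x)-f(x')|\le c_i\quad\text{whenever $x$ and $x'$ differ only in coordinate } i. \tag{$*$}$$

Put $\sigma^2=\frac14\sum c_i^2>0$. McDiarmid (1989) proved that

$$\mathbb P\{f-\mathbb Ef\ge t\sigma\}\le e^{-t^2/2},\qquad t\ge0. \tag{1}$$

The two-sided form of (1) is Theorem 2 of Devroye (1991), who applied it throughout nonparametric estimation and proved the companion bound $\mathbb V f\le\sigma^2$.

Pinelis (2006) replaced the right side of (1) by $5.70\,(1-\Phi(t))$, where $\Phi$ is the standard normal distribution function; see also Bentkus (2007). By the central limit theorem, this is optimal up to a constant factor if only $\sigma$ is known. Rio (2013) improved the rate function by using more information about the $c_i$, and Esposito, Vandenbroucque and Gastpar (2026) use information about the marginal laws. Maurer (2019), Bobkov, Götze and Sambale (2019) and Götze and Sambale (2020) obtained refinements involving variances or the Hoeffding decomposition, under bounds on differences of second or higher order. For functions without components of low order, $L_p$ inequalities were studied by Mendel and Naor (2014), Heilman, Mossel and Oleszkiewicz (2017) and Eskenazis and Ivanisvili (2020).

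We keep $(*)$ as the only smoothness condition and find what the Hoeffding decomposition adds to (1). Let $W_k$ be the variance of the component of order $k$. Thus $W_1=\sum_i\mathbb V\{\mathbb E(f\mid X_i)\}$ is the variance of the Hájek projection.

Theorem 2 below holds for every $f$ satisfying $(*)$ and contains (1). If $W_1=\dots=W_{d-1}=0$, it gives

$$\mathbb P\{f-\mathbb Ef\ge t\sigma\}\le(1+t\sqrt d)^4\,e^{-t^2/2-(\sqrt{2d}-4)t},\qquad t\ge0,$$

which is of use for $d\ge9$. Theorem 3 treats the class defined by $W_k\le w_k\sigma^2$, $1\le k\le m$, for any fixed $w=(w_1,\dots,w_m)$. The largest tail probability in this class is

$$\exp\left(-t^2/2-a(w)t+o(t)\right),\qquad t\to\infty,$$

where $a(w)$ solves an extremal problem on the real line. The multiplicative constants in that theorem are not explicit.

We have $a(w)>0$ whenever $w_1<1$, so the gain over (1) and over Pinelis's bound is then exponential in $t$. Note that $W_1\le\sigma^2$ always, with equality only if $f-\mathbb Ef$ is a weighted sum of independent fair signs. For $W_1=0$ the exact coefficient is $\sqrt{2/\pi}$. For $W_1=\dots=W_{d-1}=0$ it is $\sqrt{2d}+O(1)$.

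All our upper bounds also apply to $-f$, and so have two-sided forms with a factor 2.

## 2. Inequalities for the second moment under a change of measure.

Let $\mu=\bigotimes\mu_i$ be the law of $(X_1,\dots,X_n)$. Norms and inner products are those of $L_2(\mu)$. We write $\mathbb E_i$, $\mathbb V_i$ and $\operatorname{Cov}_i$ for mean, variance and covariance in the $i$-th variable alone. The Hoeffding decomposition (see Efron and Stein, 1981) is given by the orthogonal projections

$$Q_k=\sum_{|S|=k}\ \prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i,$$

and $W_k=\|Q_kf\|^2$. Put

$$L=\sum_i(I-\mathbb E_i)=\sum_k kQ_k,\qquad \|\nabla u\|^2=\langle u,Lu\rangle=\sum_i\mathbb E\,\mathbb V_iu .$$

A random variable whose range has length $c$ has variance at most $c^2/4$. Hence

$$\sum_k kW_k\le\sigma^2. \tag{2}$$

The degree of $u\neq0$ is the largest $k$ with $Q_ku\ne0$. For an integer $d\ge1$, define

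$$\varepsilon_d=\sigma^{-1}\sup\left\{|\mathbb E\{(f-\mathbb Ef)uv\}|:\ \|u\|=\|v\|=1,\ \deg u+\deg v<d\right\}.$$

We say that $f$ has *order at least $d$* if $W_k=0$ for $1\le k<d$. In that case $\varepsilon_d=0$, because $uv$ is a sum of integrable functions of fewer than $d$ variables each. In particular, $\varepsilon_1=0$ for every $f$.

In the lemmas and the proofs of upper bounds, we normalize so that $\mathbb Ef=0$ and $\sigma=1$. Throughout, $D=\sqrt{2d}$.

By (2), a function of order at least $d$ has variance at most $\sigma^2/d$. A bound of this kind survives a substantial change of measure.

THEOREM 1. *Let $f$ satisfy $(*)$ with $\mathbb Ef=0$ and $\sigma=1$. Let $g>0$ be bounded, with $\mathbb Eg=1$ and*

$$\mathbb V_i\sqrt g\le\kappa_i^2\,\mathbb E_ig,\qquad 1\le i\le n,$$

*for constants $\kappa_i\ge0$. If $2(\sum\kappa_i^2)^{1/2}\le b<D$, then*

$$\left(\mathbb E\{f^2g\}\right)^{1/2}\le\frac4{D-b}+\varepsilon_d\sqrt{\frac D{D-b}}\ .$$

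The proof tests $f$ against functions of degree below $d/2$. For codes, this threshold appears in Tietäväinen (1990) and Navon and Samorodnitsky (2009). The following lemma uses a spectral separation argument in the manner of Davis and Kahan (1970). We regard $f$ as a multiplication operator and put $P_x=\sum_{k\le x}Q_k$.

LEMMA 1. *For real $0\le x<d/2$,*

$$\|P_xf\|_{\rm op}^2=\|fP_x\|_{\rm op}^2\le\varepsilon_d^2+\frac{2d}{(d-2x)^2}.$$

PROOF. For all $u,v\in L_2(\mu)$,

$$\langle Lv,fu\rangle-\langle v,fLu\rangle=\sum_i\mathbb E\left\{\operatorname{Cov}_i(f,v)\,\mathbb E_iu-\operatorname{Cov}_i(f,u)\,\mathbb E_iv\right\}.$$

Since $\mathbb V_if\le c_i^2/4$, the Cauchy-Schwarz inequality gives

$$|\langle Lv,fu\rangle-\langle v,fLu\rangle|\le\|\nabla v\|\,\|u\|+\|\nabla u\|\,\|v\|. \tag{3}$$

Let $r=\sqrt x$, $s=\sqrt{d-x}$, $R=\sum_{k\ge d-x}Q_k$ and $N=\|RfP_x\|_{\rm op}$. The number $N$ is finite because $f$ is bounded. Take unit vectors $u$ and $y$ in the ranges of $P_x$ and $R$, and let $v=L^{-1}y$ in the range of $R$. Then

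$$\|v\|\le s^{-2},\qquad\|\nabla v\|\le s^{-1},\qquad\|Lu\|\le r^2,\qquad\|\nabla u\|\le r.$$

By (3), $|\langle y,fu\rangle|\le Nr^2/s^2+1/s+r/s^2$. Taking the supremum and solving for $N$, we get

$$N\le\frac{s+r}{s^2-r^2}\le\frac{\sqrt{2d}}{d-2x}.$$

Also $\|(I-R)fP_x\|_{\rm op}\le\varepsilon_d$ by definition. The lemma follows because $R$ and $I-R$ have orthogonal ranges. □

PROOF OF THEOREM 1. Put $y=f\sqrt g$ and $m=\|y\|$. We may assume that $m>\varepsilon_d$. Let $\rho=(m^2-\varepsilon_d^2)^{1/2}$. Since $\|\sqrt g\|=1$, Lemma 1 gives

$$\|\nabla y\|^2=\int_0^\infty\left(m^2-\|P_xy\|^2\right)dx\ge\int_0^{d/2}\left(\rho^2-\frac{2d}{(d-2x)^2}\right)_+dx=\left(\frac{\rho D}2-1\right)_+^2 .$$

For an upper bound, let $m_i=\mathbb E_i(fg)/\mathbb E_ig$ and write $y=m_i\sqrt g+(f-m_i)\sqrt g$. Then

$$\sqrt{\mathbb V_iy}\le|m_i|\sqrt{\mathbb V_i\sqrt g}+\sqrt{\mathbb E_i\{(f-m_i)^2g\}}\le\kappa_i\sqrt{\mathbb E_i(f^2g)}+\frac{c_i}2\sqrt{\mathbb E_ig}.$$

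Taking norms in $L_2(\mu)$ and then in $\ell_2$, we obtain $\|\nabla y\|\le bm/2+1$.

Thus $D\rho\le bm+4$. As $\rho\ge m-\varepsilon_d^2/m$, it follows that $(D-b)m^2\le4m+D\varepsilon_d^2$. This implies the theorem. □

## 3. An extension of McDiarmid's inequality.

THEOREM 2. *If $f$ satisfies $(*)$, then for every integer $d\ge1$ and every $t\ge0$,*

$$\mathbb P\left\{f-\mathbb Ef\ge\sigma\,(t+d^{1/4}\varepsilon_d)\right\}\le e^{-t^2/2}\min\left\{1,\ (1+t\sqrt d)^4e^{-(\sqrt{2d}-4)t}\right\}.$$

For $\lambda\ge0$, put

$$\Lambda(\lambda)=\log\mathbb Ee^{\lambda f},\qquad g_\lambda=e^{\lambda f-\Lambda(\lambda)},\qquad r_i=\lambda c_i/4,$$

so that $\Lambda'(\lambda)=\mathbb E\{fg_\lambda\}$. We smooth $g_\lambda$ by resampling coordinates until Theorem 1 applies. Two lemmas control the cost.

LEMMA 2. *Let $g>0$ be a random variable with $\mathbb Eg=1$ and $\sup g\le e^{4r}\inf g$. Then for $0\le\theta\le1$,*

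$$\tfrac12\mathbb E|g-1|\le\tanh r,\qquad\left(\mathbb V\sqrt{1-\theta+\theta g}\right)^{1/2}\le r-(1-\theta)\tanh r.$$

PROOF. Assume $r>0$, and put $T=\tanh r$, $\alpha=\inf g$, $\beta=e^{4r}\alpha$. The variance in question equals $1-(\mathbb E\sqrt{1-\theta+\theta g})^2$. By convexity, neither left side decreases if $g$ is replaced by the variable with values $\alpha,\beta$ and mean one.

That variable has variance $\chi^2=\alpha+\beta-1-\alpha\beta$, which is at most $(\sqrt\beta-\sqrt\alpha)^2$. Hence

$$\tfrac12\mathbb E|g-1|=\frac{\chi^2}{\beta-\alpha}\le T,\qquad\chi\le T(\sqrt\alpha+\sqrt\beta).$$

Maximizing $\chi^2$ over $\alpha$ also gives $\chi\le\sinh2r=2T/(1-T^2)$. By these bounds and the concavity of the square root,

$$\begin{aligned}
\left(\mathbb V\sqrt{1-\theta+\theta g}\right)^{1/2}&=\frac{\theta\chi}{\sqrt{1-\theta+\theta\alpha}+\sqrt{1-\theta+\theta\beta}}\\
&\le\frac{\theta\chi}{2(1-\theta)+\theta(\sqrt\alpha+\sqrt\beta)}\\
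&\le\frac{\theta T}{1-(1-\theta)T^2}=\theta T+\sum_{j\ge1}\theta(1-\theta)^jT^{2j+1}.
\end{aligned}$$

Now $\theta(1-\theta)^j\le(j+1)^{-1}(1+1/j)^{-j}\le1/(2j+1)$. So the last sum is at most $\operatorname{artanh}T-T=r-T$. □

LEMMA 3. *Let $\theta_i\in[0,1]$, $T_i=\theta_iI+(1-\theta_i)\mathbb E_i$ and $g=T_1\cdots T_ng_\lambda$. Then*

$$\Lambda'(\lambda)\le\mathbb E\{fg\}+\sum_i(1-\theta_i)c_i\tanh r_i, \tag{4}$$

$$\mathbb V_i\sqrt g\le\left(r_i-(1-\theta_i)\tanh r_i\right)^2\mathbb E_ig. \tag{5}$$

PROOF. Let $\tilde g$ be obtained from $g_\lambda$ by applying some of the $T_j$, $j\ne i$. Changing coordinate $i$ changes $\tilde g$ by a factor of at most $e^{4r_i}$, since averaging over other coordinates preserves this property. So Lemma 2 applies to $\tilde g/\mathbb E_i\tilde g$ as a function of coordinate $i$. Its first inequality gives

$$|\mathbb E\{f(\tilde g-T_i\tilde g)\}|\le(1-\theta_i)\frac{c_i}2\,\mathbb E|\tilde g-\mathbb E_i\tilde g|\le(1-\theta_i)c_i\tanh r_i,$$

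and (4) follows by telescoping. The $T_j$ commute, so its second inequality gives (5). □

Taking all $\theta_i=0$ in (4), we recover

$$\Lambda'(\lambda)\le\lambda,\qquad\Lambda(\lambda)\le\lambda^2/2, \tag{6}$$

and hence (1).

PROOF OF THEOREM 2. In view of (1), we may assume $d\ge2$ and consider only the second term of the minimum. Let $0\le b\le\lambda$ with $b<D$. Choose $\theta_i\in[0,1]$ so that

$$(1-\theta_i)\tanh r_i=(\lambda-b)c_i/4$$

if this is possible. Otherwise take $\theta_i=0$, in which case $g$ does not depend on coordinate $i$.

In both cases $g$ satisfies the hypothesis of Theorem 1 with $\kappa_i=bc_i/4$, and the sum in (4) is at most $\lambda-b$. Thus

$$\Lambda'(\lambda)\le\lambda-b+\frac4{D-b}+\varepsilon_d\sqrt{\frac D{D-b}}\ .$$

Take $b=\min(\lambda,D-2)$. The last term is then at most $d^{1/4}\varepsilon_d$, and integration gives

$$\Lambda(\lambda)-\lambda d^{1/4}\varepsilon_d\le\begin{cases}4\log\dfrac D{D-\lambda},&0\le\lambda\le D-2,\\[2mm]4\log\dfrac D2+\dfrac{(\lambda-D+4)^2}2-2,&\lambda\ge D-2.\end{cases}$$

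We apply Chernoff's method in three ranges.

- If $t\ge2$, the choice $\lambda=D-4+t$ gives the bound $(D/2)^4e^{-2}e^{-t^2/2-(D-4)t}$, which suffices.
- If $4/D\le t<2$, the choice $\lambda=D-4/t$ gives $(eDt/4)^4e^{-Dt}\le(1+t\sqrt d)^4e^{-Dt}$.
- If $t<4/D$, then $(1+t\sqrt d)^4e^{-Dt}\ge1$. Indeed, $4\log(1+y/\sqrt2)-y$ is concave in $y$ and nonnegative at $y=0$ and $y=4$.

In the last two ranges $t<2$, so $-Dt\le-t^2/2-(D-4)t$. □

## 4. The second term in the exponent.

Fix $w=(w_1,\dots,w_m)\in[0,\infty)^m$. Let $B_w(t)$ be the supremum of $\mathbb P\{f-\mathbb Ef\ge t\sigma\}$ over all $n$, all product measures, and all $f,c_1,\dots,c_n$ satisfying $(*)$ and

$$W_k\le w_k\sigma^2,\qquad1\le k\le m. \tag{7}$$

Let $Z$ be standard normal, with density $\varphi$. Define the Hermite polynomials by $e^{zx-z^2/2}=\sum_kH_k(x)z^k/k!$. Call a measurable $u:\mathbb R\to[-1,1]$ *admissible* if

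$$\left(\mathbb E\{u(Z)H_{k-1}(Z)\}\right)^2\le k!\,w_k,\qquad1\le k\le m,$$

and put

$$a(w)=\inf_{u\text{ admissible}}\int_{-\infty}^\infty(1-u(x))\,\Phi(x)\,dx.$$

This number is finite: Section 5 exhibits a function with finite integral that is admissible even for $w=0$.

THEOREM 3. *For every $a<a(w)$ there is a constant $C=C(a,w)$ such that for all $t\ge0$,*

$$1-\Phi(t+a(w))\le B_w(t)\le Ce^{-t^2/2-at}.$$

*In particular, $\log B_w(t)=-t^2/2-a(w)t+o(t)$ as $t\to\infty$.*

For the upper bound we replace $g_\lambda$ by a product density. The device of conditioning on a few random coordinates to remove dependence is due to Montanari (2008) and Raghavendra and Tan (2012).

We also use the transportation inequality of Marton (1986), in the following form. If $F$ satisfies $(*)$ on a set $J$ of coordinates, $\pi$ is a product probability measure and $\pi'$ is any probability measure, then

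$$\int F\,d\pi'-\int F\,d\pi\le\Big(\tfrac12\sum_{i\in J}c_i^2\ \mathrm{KL}(\pi'\,\|\,\pi)\Big)^{1/2}, \tag{8}$$

where KL is relative entropy. This follows from (6) and the inequality $\lambda\int F\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^{\lambda F}d\pi$.

LEMMA 4. *There is a function $\eta(\lambda)$, tending to zero as $\lambda\to\infty$ and independent of $n$, $\mu$, $f$ and the $c_i$, with the following property. For all $\lambda$ above a universal constant, there exist $\beta\in[\lambda^{1/8},\lambda]$ and functions $h_i=h_i(X_i)$ such that*

*(i) $1+\lambda h_i$ is a positive density with respect to $\mu_i$, whose supremum is at most $e^{\lambda c_i}$ times its infimum;*

*(ii) $h_i=0$ unless $\lambda c_i\le\eta(\lambda)$;*

*(iii) $\Lambda'(\lambda)\le\lambda-\beta+\mathbb E\{f\prod_i(1+\beta h_i)\}+\eta(\lambda)$.*

PROOF. Put $b=\lambda^{1/8}$, $\theta=b/\lambda$ and $M=\lfloor\sqrt\lambda\rfloor$. Let

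$$A=\{i:\tanh r_i>(1-\theta)r_i\}.$$

As $\theta\to0$, we have $r_i\to0$ uniformly over $i\in A$. Apply Lemma 3 with $\theta_i=\theta$ on $A$ and $\theta_i=0$ elsewhere. Each term of the sum in (4) is at most $(1-\theta)c_ir_i$, so

$$\Lambda'(\lambda)\le\lambda-b+\mathbb E\{fg\}. \tag{9}$$

Let $Y$ have law $\nu=g_\lambda\mu$, and denote marginals by subscripts. The measure $g\mu$ is the average of $\nu_J\otimes\mu_{J^c}$, where $J\subseteq A$ contains each element independently with probability $\theta$.

Put $\Gamma(S)=\mathrm{KL}(\nu_S\|\mu_S)$. For $i\notin S$, the increment $\Gamma(S\cup\{i\})-\Gamma(S)$ is the mean relative entropy, with respect to $\mu_i$, of the law of $Y_i$ given $Y_S$. It is nondecreasing in $S$ by convexity.

The increment also lies in $[0,\lambda^2c_i^2/8]$. To see this, write the conditional density as $e^\psi$, where $\psi$ has oscillation at most $\lambda c_i$. Its relative entropy is $\int_0^1s\,v(s)\,ds$, where $v(s)\le\lambda^2c_i^2/4$ is the variance of $\psi$ under the density proportional to $e^{s\psi}$.

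Let $U_i$ be independent uniform variables on $[0,1]$, independent of $Y$. Put $J_s=\{i\in A:U_i\le s\}$ and $\gamma(s)=\mathbb E\Gamma(J_s)$. Then

$$\gamma'(s)=\sum_{i\in A}\mathbb E\left\{\Gamma(J_s\cup\{i\})-\Gamma(J_s\setminus\{i\})\right\}$$

is nondecreasing, with values in $[0,\lambda^2/2]$. So some $s\in\{0,\theta,\dots,(M-1)\theta\}$ satisfies $\gamma'(s+\theta)-\gamma'(s)\le\lambda^2/(2M)$. Take $S=J_s$ and $J=J_{s+\theta}\setminus J_s$. The set $J$ has the distribution required above.

Given $S$, $J$ and $Y_S$, let $\pi'$ be the conditional law of $Y_J$, and let $\pi$ be the product of its marginals. By the chain rule,

$$\begin{aligned}
\mathbb E\,\mathrm{KL}(\pi'\|\pi)&=\mathbb E\Big\{\Gamma(S\cup J)-\Gamma(S)-\sum_{i\in J}\big(\Gamma(S\cup\{i\})-\Gamma(S)\big)\Big\}\\
&=\gamma(s+\theta)-\gamma(s)-\theta\gamma'(s)\le\frac{\theta\lambda^2}{2M}.
\end{aligned}$$

Apply (8) to $F=\mathbb E\{f\mid X_J\}$, and average. Since $\mathbb E\sum_{i\in J}c_i^2=4\theta$, the Cauchy-Schwarz inequality gives

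$$\mathbb E\{fg\}\le\mathbb E\int f\,d(\pi\otimes\mu_{J^c})+\frac b{\sqrt M}. \tag{10}$$

For $i\in A\setminus S$, let $1+\lambda h_i$ be the conditional density of $Y_i$ given $Y_S$. Let $h_i=0$ for all other $i$. Then (i) and (ii) hold.

Given $S$ and $Y_S$, each element of $A\setminus S$ lies in $J$ independently with probability $\theta/(1-s)$. The conditional average of $\pi\otimes\mu_{J^c}$ therefore has density $\prod_i(1+\beta h_i)$, where $\beta=b/(1-s)$. Fix values of $S$ and $Y_S$ for which the integral of $f$ against this density is at least its average. Now (iii) follows from (9) and (10), because $b/\sqrt M=O(\lambda^{-1/8})$ and $\beta-b=O(bM\theta)=O(\lambda^{-1/4})$. □

PROOF OF THEOREM 3. *The upper bound.* Take any sequence of normalized functions satisfying (7), each on its own product space, and any sequence $\lambda\to\infty$. We claim that

$$\liminf\,(\lambda-\Lambda'(\lambda))\ge a(w). \tag{11}$$

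It is enough to show that every such sequence has a subsequence on which (11) holds.

With $h_i$ and $\beta$ from Lemma 4, put

$$\ell_z=\prod_i(1+zh_i),\qquad G(z)=\mathbb E\{f\ell_z\},\qquad\xi=\sum_i\mathbb E_i(fh_i).$$

Then $G(0)=0$. Since $\mathbb E_i(fh_i)$ does not depend on coordinate $i$, we have $G'(z)=\mathbb E\{\xi\ell_z\}$. By Lemma 2,

$$|\mathbb E_i(fh_i)|\le c_i\lambda^{-1}\tanh r_i\le c_i^2/4,$$

so $|\xi|\le1$. For $0\le z\le\beta$, the function $\ell_z$ is a probability density, and thus $G'(z)\le1$. Part (iii) of Lemma 4 reads

$$\lambda-\Lambda'(\lambda)\ge\int_0^\beta(1-G'(z))\,dz-o(1). \tag{12}$$

By (i) and (ii), each nonzero $h_i$ has oscillation at most $(e^{\lambda c_i}-1)/\lambda=(1+o(1))c_i$, uniformly in $i$. Therefore

$$\max_i\|h_i\|_\infty\to0,\qquad s^2:=\sum_i\mathbb Eh_i^2\le1+o(1).$$

Pass to a subsequence on which $s\to\tau\le1$ and $(\xi,\sum h_i)$ converges in law to a pair $(\xi_\infty,N)$. By Lindeberg's theorem, $N$ is centered normal with variance $\tau^2$. Also $\sum h_i^2\to\tau^2$ in probability, since its variance is at most $s^2\max_i\|h_i\|_\infty^2$. Hence, for fixed real $z$,

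$$\log\ell_z-z\sum_ih_i\to-z^2\tau^2/2\quad\text{in probability.}$$

For every complex $z$ we have $\mathbb E|\ell_z|^2\le e^{|z|^2s^2}$. By uniform integrability, for real $z$,

$$G'(z)\to\mathbb E\{\xi_\infty e^{zN-z^2\tau^2/2}\}.$$

Add to $N$ a centered normal variable of variance $1-\tau^2$, independent of $(\xi_\infty,N)$, and call the sum $Z$. Put $u(Z)=\mathbb E\{\xi_\infty\mid Z\}$. Then $|u|\le1$ and

$$G'(z)\to\mathbb E\{u(Z)e^{zZ-z^2/2}\}=\mathbb Eu(Z+z).$$

We check that $u$ is admissible. The polynomials $G'$ are uniformly bounded on compact subsets of $\mathbb C$. By Vitali's theorem, $G^{(k)}(0)\to\mathbb E\{u(Z)H_{k-1}(Z)\}$. On the other hand, $G^{(k)}(0)=k!\langle f,e_k(h)\rangle$, where $e_k$ is the $k$-th elementary symmetric polynomial. The function $e_k(h)$ lies in the range of $Q_k$ and has squared norm at most $s^{2k}/k!$. Thus $G^{(k)}(0)^2\le k!\,w_ks^{2k}$ for $k\le m$, and $u$ is admissible.

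By (12) and Fatou's lemma,

$$\liminf\,(\lambda-\Lambda'(\lambda))\ge\int_0^\infty\mathbb E\{1-u(Z+z)\}\,dz=\int(1-u)\Phi\ge a(w).$$

This proves (11).

For $a\le0$ the upper bound follows from (1). For $0<a<a(w)$, (11) provides $\lambda_0=\lambda_0(a,w)$ such that $\Lambda'(\lambda)\le\lambda-a$ for all $\lambda\ge\lambda_0$, throughout the class. With (6), this gives

$$\Lambda(\lambda)\le\lambda^2/2-a\lambda+a\lambda_0,\qquad\lambda\ge0.$$

Chernoff's method with $\lambda=t$ yields the upper bound with $C=e^{a\lambda_0}$.

*The lower bound.* Let $u$ be admissible with $a'=\int(1-u)\Phi<\infty$, and put

$$F(x)=x-a'+\int_x^\infty(1-u(y))\,dy.$$

Then $F$ is 1-Lipschitz, $F'=u$ almost everywhere, $F(x)\ge x-a'$ and $\mathbb EF(Z)=0$. Let $\alpha_k=\mathbb E\{F(Z)H_k(Z)\}/\sqrt{k!}$. Then $\alpha_0=0$, and integration by parts gives $\alpha_k^2\le w_k$ for $1\le k\le m$.

Let the $X_i$ be fair signs, and put

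$$S_n=n^{-1/2}\sum_iX_i,\qquad\chi_{n,k}=\binom nk^{-1/2}e_k(X).$$

A symmetric function $f$ has $W_k=\langle f,\chi_{n,k}\rangle^2$. The recursion

$$\Big(\sum_iX_i\Big)e_k=(k+1)e_{k+1}+(n-k+1)e_{k-1}$$

shows that $\chi_{n,k}$ is a polynomial in $S_n$ whose coefficients converge to those of $H_k/\sqrt{k!}$. All moments of $S_n$ are bounded in $n$, so the central limit theorem gives $\langle F(S_n),\chi_{n,k}\rangle\to\alpha_k$.

By linear independence, there are smooth compactly supported $\psi_0,\dots,\psi_m$ with $\mathbb E\{\psi_j(Z)H_k(Z)\}/\sqrt{k!}=\delta_{jk}$ for $0\le j,k\le m$. The matrix $(\langle\psi_j(S_n),\chi_{n,k}\rangle)$ tends to the identity. For large $n$ we can therefore choose numbers $\zeta_{n,j}\to0$ such that

$$f=F(S_n)+\sum_j\zeta_{n,j}\psi_j(S_n)$$

has $\langle f,\chi_{n,k}\rangle=\alpha_k$ for $0\le k\le m$.

This $f$ has mean zero. It satisfies $(*)$ with $c_i=2\sigma_n/\sqrt n$, where $\sigma_n\ge1$ and $\sigma_n\to1$, and so it satisfies (7). Since $f\ge S_n-a'-o(1)$ uniformly, letting $n\to\infty$ gives $B_w(t)\ge1-\Phi(t+a')$. Finally, let $a'$ approach $a(w)$. □

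## 5. The size of the gain.

For $d\ge2$, write $a_d$ and $B_d$ for $a(w)$ and $B_w$ when $w$ consists of $d-1$ zeros. Thus $B_d$ is the best tail bound for functions of order at least $d$.

THEOREM 4. *(a) If $m=1$ and $0\le w_1<1$, then*

$$a(w_1)=2\big(z\Phi(z)+\varphi(z)\big)>0,\qquad\text{where }\ \Phi(z)=\frac{1-\sqrt{w_1}}2.$$

*(b) Let $q$ minimize $\mathbb E|q(Z)|$ among monic real polynomials of degree $d-1$. Then $a_d=2\int_{\{q<0\}}\Phi$. In particular, $a_2=\sqrt{2/\pi}$ and $a_3=2\Phi^{-1}(3/4)$. Moreover,*

$$\sqrt{2d}-4\le a_d\le\sqrt{2d}+1+o(1),\qquad d\to\infty.$$

*(c) There are universal constants $c,C>0$ such that for all $d\ge2$ and $t\ge0$,*

$$C^{-1}e^{-Ct\sqrt d}\le e^{t^2/2}B_d(t)\le Ce^{-ct\sqrt d}.$$

Part (b) uses Markov's classical interpolation argument for best $L_1$ approximation, and a restricted range estimate of the kind studied by Mhaskar and Saff (1984).

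PROOF. The function $R(x)=\Phi(x)/\varphi(x)=\int_0^\infty e^{xy-y^2/2}dy$ is positive, and so are all its derivatives.

(a) Let $u_*(x)=\operatorname{sign}(x-z)$, so that $\mathbb Eu_*(Z)=\sqrt{w_1}$. For admissible $u$,

$$\int(u_*-u)\Phi=\int(u_*-u)(R-R(z))\varphi+R(z)\,\mathbb E\{u_*(Z)-u(Z)\}\ge0.$$

Hence $a(w_1)=\int(1-u_*)\Phi=2\int_{-\infty}^z\Phi$, which is the stated value.

(b) Let $u_*=\operatorname{sign}q$. By minimality, $u_*(Z)$ is orthogonal to all polynomials in $Z$ of degree at most $d-2$. So $u_*$ is admissible, and $q$ has $d-1$ simple real zeros.

Let $P$, of degree at most $d-2$, interpolate $R$ at these zeros, and put $\psi=P\varphi$. By the remainder formula for interpolation, $\Phi-\psi$ has the sign of $q$. For admissible $u$,

$$\int(u_*-u)\Phi=\int(u_*-u)(\Phi-\psi)\ge0.$$

Thus $a_d=\int(1-u_*)\Phi=2\int_{\{q<0\}}\Phi$, which is finite. Orthogonality places the zeros at $0$ when $d=2$, and at $\pm\Phi^{-1}(3/4)$ when $d=3$. This gives $a_2$ and $a_3$.

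Comparing Theorem 2 with the lower bound of Theorem 3 as $t\to\infty$, we get $a_d\ge D-4$.

For the upper estimate, put $y=D+1$ and $\Delta=\int_{-y}^y|\Phi-\psi|$. Since $\int u_*\psi=0$ and $\int_{-y}^y\Phi=y$,

$$a_d=\int\left(\Phi-|\Phi-\psi|\right)\le y-\Delta+\int_{|x|>y}|\psi|. \tag{13}$$

The function $\psi$ lies in the span of the Hermite functions $\omega_0,\dots,\omega_{d-2}$. These are orthonormal in $L_2(\mathbb R)$, solve $\omega_k''=(x^2-2k-1)\omega_k$, and satisfy $|\omega_k|\le1$ (Indritz, 1961). For $|x|\ge D+\frac12$ we have $x^2-2k-1\ge D$, so the maximum principle gives

$$|\omega_k(x)|\le\exp\left(-\sqrt D\,(|x|-D-\tfrac12)\right).$$

Each coefficient of $\psi$ is at most $\int|\psi|$ in absolute value. Hence

$$\int_{|x|>y}|\psi|\le\delta\int|\psi|,\qquad\delta=2dD^{-1/2}e^{-\sqrt D/2}.$$

For large $d$ we have $\delta\le1/2$, and then

$$\int_{|x|>y}|\psi|\le2\delta\int_{-y}^y|\psi|\le2\delta(y+\Delta).$$

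By (13), $a_d\le(1+2\delta)y=D+1+o(1)$.

(c) The upper bound follows from Theorem 2 when $d\ge9$. For $2\le d\le8$ it follows from Theorem 3, as $a_d\ge a_2>0$.

For the lower bound, Theorem 3 gives $B_d(t)\ge\varphi(t+a_d+1)$. Since $a_d=O(\sqrt d)$, this suffices if $d<12$ or $t\ge\sqrt d/10$.

Suppose that $d\ge12$ and $t<\sqrt d/10$. Give $\{0,1\}^n$, with $n=10d$, the uniform measure. A Hamming ball of radius $d$ has at most $2^{4.7d}$ points. By the Gilbert-Varshamov bound, there is a linear code $\mathcal C$ with at most $2^{4.7d}$ words whose dual has minimum distance at least $d$.

Let $\rho$ be the distance to $\mathcal C$. It is invariant under translation by $\mathcal C$, so its Fourier transform is supported on the dual code, and it has order at least $d$. We may take $c_i=1$. Then $\sigma^2=2.5d$, and $\mathbb V\rho\le2.5$ by (2).

By Chebyshev's inequality, some integer $j$ with $|j-\mathbb E\rho|<3$ has $\mathbb P\{\rho=j\}\ge0.1$. Since $\mathbb P\{\rho\le d\}\le2^{-0.6d}<0.1$, we have $j>d$.

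A point at distance $k$ from $\mathcal C$ has at least $k$ neighbors at distance $k-1$. Counting edges,

$$\mathbb P\{\rho=k-1\}\ge\frac kn\,\mathbb P\{\rho=k\}.$$

Put $r=\lceil t\sigma\rceil+3$, which is at most $d/2$. Taking $f=-\rho$, we obtain

$$B_d(t)\ge\mathbb P\{\rho=j-r\}\ge0.1\cdot20^{-r}.$$

Since $r\le t\sqrt{2.5d}+4$, this completes the proof. □

REMARK 1. By Theorem 3 and part (b), the coefficient $\sqrt{2d}-4$ in Theorem 2 cannot be raised by more than $5+o(1)$ in a bound valid for all $t$. When $t$ is small compared with $\sqrt d$, part (c) determines the order of the exponent, but not its constant.

## 6. Applications.

**6.1. Sign-symmetric statistics.** Let the $X_i$ be fair signs, and let $f$ be even and satisfy $(*)$. Then $W_1=0$. For every $a<\sqrt{2/\pi}$, Theorems 3 and 4 give

$$\mathbb P\{|f-\mathbb Ef|\ge t\sigma\}\le C_ae^{-t^2/2-at},\qquad t\ge0,$$

where $C_a$ depends only on $a$.

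An example is $f=\|\sum X_iy_i\|$ in any normed space, with $\sigma^2=\sum\|y_i\|^2$. This covers symmetrized empirical processes, conditionally on the data. The scalar case with equal $y_i$ shows that no $a>\sqrt{2/\pi}$ is possible, even for norms.

**6.2. The $L_1$ error of the kernel estimate.** Let the $X_i$ be i.i.d. with density $p$ on the line. Let $K$ be bounded and compactly supported, with $\int K=1$, and put

$$K_h(x)=\frac1hK\Big(\frac xh\Big),\qquad p_n(x)=\frac1n\sum_iK_h(x-X_i),\qquad J_n=\int|p_n-p|.$$

Devroye (1991) showed that $J_n$ satisfies $(*)$ with $\sigma=n^{-1/2}\int|K|$. Suppose that the estimate is undersmoothed, in the sense that

$$h\to0,\qquad nh\to\infty,\qquad\sqrt{nh}\int|\mathbb Ep_n-p|\to0.$$

Then for every $a<\sqrt{2/\pi}$ and all sufficiently large $n$,

$$\mathbb P\left\{|J_n-\mathbb EJ_n|\ge\frac{t\int|K|}{\sqrt n}\right\}\le C_ae^{-t^2/2-at}\quad\text{for all }t\ge0,$$

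where $C_a$ again depends only on $a$. The corresponding bound from (1) is $2e^{-t^2/2}$. We do not claim that the new bound is optimal for this particular statistic.

By Theorems 3 and 4(a), it suffices to show that $W_1/\sigma^2\to0$. Equivalently, we need $\mathbb V\{\mathbb E(nJ_n\mid X_1)\}\to0$. Put

$$U_n(x)=\sum_{i\ge2}K_h(x-X_i)-np(x),\qquad\delta_n(x)=\sup_{|y|\le\|K\|_\infty/h}\left|\mathbb E\operatorname{sign}(U_n(x)+y)\right|\le1.$$

Integrating the derivative of $y\mapsto\mathbb E|U_n(x)+y|$ gives

$$\Big|\mathbb E(nJ_n\mid X_1)-\mathbb E\int|U_n|\Big|\le\int|K_h(x-X_1)|\,\delta_n(x)\,dx.$$

The right side is at most $\int|K|$, and its mean is $\int(|K_h|*p)\,\delta_n$. Since $|K_h|*p\to p\int|K|$ in $L_1$, it remains to show that $\int p\,\delta_n\to0$.

By assumption, $\sqrt{h/n}\,\mathbb EU_n\to0$ in $L_1$. Every subsequence thus has a further subsequence on which this convergence holds almost everywhere. Along it, for almost every $x$ with $p(x)>0$, Lebesgue's differentiation theorem and Lindeberg's theorem show that $\sqrt{h/n}\,U_n(x)$ is asymptotically centered normal with variance $p(x)\int K^2$. On this scale the shifts $y$ are $O((nh)^{-1/2})$, so $\delta_n(x)\to0$. Dominated convergence finishes the argument.
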